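# Solving Bayes-Optimal Linear Dimension Reduction for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised linear dimension reduction looks for the $r$ linear features with the smallest Bayes error. For two Gaussian classes, an eigendecomposition finds them if the classes share a mean or a covariance. When both differ, the objective is non-convex and has no closed form, and existing methods either search locally or optimize a surrogate. This work gives a fully polynomial approximation scheme for the Bayes error itself. For any two equally likely non-degenerate Gaussians in $\mathbb R^d$ and any $r$, it finds $r$ features within $\varepsilon$ of the optimal error in $(d/\varepsilon)^{O(1)}$ operations. If the means and covariances are polynomially bounded and conditioned, it achieves a factor $1+\varepsilon$. The exponent does not depend on $r$. We prove that the optimal subspace is described by the roots of a scalar equation whose coefficients depend on the subspace. Once a constant number of parameters is fixed, this dependence is resolved by a contraction.

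## 1 Introduction

A linear feature map is usually judged by the error of the best classifier that uses it. For two Gaussian classes with a common covariance, Fisher's direction loses nothing. With a common mean, the best features are extreme generalized eigenvectors of the two covariances [1, 2]. For a single feature, the relevant directions lie on the one-parameter curve of Anderson and Bahadur [3]. Unfortunately, with several features and with both moments different, the mean and the covariance compete for dimensions, and none of these solutions applies.

The general case has been studied for fifty years. Guseman, Peters and Walker [4] derive the differential of the misclassification probability, which supports local search. Most later work replaces the error by a Bhattacharyya, Chernoff or Kullback–Leibler criterion [5, 6, 7], or by a geometric distance [8]. Lartigue and Mukherjee [9] note that no general formula is available even for the Bhattacharyya criterion. Chen and Kortje [10] give Kullback–Leibler projections that are optimal in special regimes. To our knowledge, no published method approximates the optimal Bayes error in time polynomial in the number of features.

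In this paper, we give such a method. The optimal subspace is a rational Krylov space [11], so it is specified by at most $r$ numbers, called shifts. Enumerating the shifts costs time exponential in $r$. However, a subspace with many shifts has a log-likelihood ratio with many independent terms, and the law of that ratio is smooth. This smoothness lets a bounded number of parameters determine all the shifts.

Several ingredients have precedents. Optimality conditions of rational Krylov type appear in model reduction [12]. Our matrix $\Lambda$ is a weighted form of the decision boundary feature matrix [13]. Proposition 1(c) reads a second-order condition as a gap between retained and discarded eigenvalues, as Wu et al. [14] do for kernel objectives. The principle that finitely many modes can determine the rest goes back to Foias and Prodi [15].

**Our Contributions.**

- We give a fully polynomial additive approximation scheme for two equally likely Gaussian classes, using no extra features.
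- We obtain a relative guarantee in time polynomial also in the conditioning. It covers unequal priors whenever the optimum beats the constant classifier by a fixed factor.
- We prove that a bounded number of parameters determines the optimal subspace through a linearly convergent iteration.

## 2 A General Form for the Optimal Subspace

After an affine change of variables, the classes are $N(0,I)$ and $N(\mu,\Sigma)$ with $\Sigma\succ0$ diagonal. Their priors are $\pi_0,\pi_1$. We identify a subspace with a matrix $W$ of orthonormal columns, and let $p_0,p_1$ be the class densities of $W^TX$. The problem is

$$\mathrm{OPT}=\min_{\dim W\le r}\mathrm{err}(W),\qquad \mathrm{err}(W)=\int\min(\pi_0p_0,\pi_1p_1).\tag{1}$$

Let $K=\max\{\|\Sigma\|,\|\Sigma^{-1}\|,|\mu|,1/\pi_0,1/\pi_1\}$ and $0<\varepsilon\le1/2$. We write $\mathrm{poly}$ for $(dK/\varepsilon)^{O(1)}$. Real arithmetic and elementary functions have unit cost, and the initial diagonalization counts as $O(d^3)$ operations.

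**Theorem 1.** *There are an absolute constant $c_0>0$ and a deterministic algorithm with the following guarantee. If $\pi_0=\pi_1$, or if $\mathrm{OPT}\le c_0\min(\pi_0,\pi_1)$, the algorithm returns a subspace of dimension at most $r$ with error at most $(1+\varepsilon)\mathrm{OPT}$. It uses $(dK/\varepsilon)^{O(1)}$ operations, with an absolute exponent.*

**Corollary 1.** *If $\pi_0=\pi_1$, error at most $\mathrm{OPT}+\varepsilon$ is achieved in $(d/\varepsilon)^{O(1)}$ operations, for all $\mu$, $\Sigma$ and $r$.*

For equal priors, $1-2\,\mathrm{err}$ is the total variation distance between the projected classes. Corollary 1 therefore also maximizes that distance.

**Regularization.** We make three changes to Eq. (1).

1. Append $2r+4$ uninformative coordinates, and perturb the instance by $1/\mathrm{poly}$. Arrange that $|\mu_i|\ge1/\mathrm{poly}$, that the eigenvalues of $\Sigma$ are $1/\mathrm{poly}$-separated, and that at least $r+2$ of them lie on each side of $1$.
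2. Give the classifier one free independent feature, distributed as $N(0,1)$ or $N(\varepsilon_0,1)$ with $\varepsilon_0=1/\mathrm{poly}$. Call the resulting error $\mathrm{err}^\circ$.
3. From now on, let $W$ minimize $\log\mathrm{err}^\circ(W)+(\varepsilon/r)\dim W$ over $\dim W\le r$, and put $n=\dim W$.

**Tilted Coordinates.** Include the free feature in $p_0,p_1$, and let $H_t=\int(\pi_0p_0)^{1-t}(\pi_1p_1)^t$. Mellin inversion gives, for any $0<s<1$,

$$\mathrm{err}^\circ=\frac1{2\pi}\int\frac{H_t}{t(1-t)}\,d\tau,\qquad t=s+i\tau.\tag{2}$$

We take $s$ to minimize $H_s(W)$ on $[0,1]$, and we whiten by $sI+(1-s)\Sigma$. The covariances become $I-(1-s)S$ and $I+sS$ with $S$ diagonal, and the mean difference becomes $\nu$. The spectrum of $S$ lies between the roots $\xi_-<0<\xi_+$ of

$$Q(\theta)=(1+s\theta)(1-(1-s)\theta).$$

Choose an orthonormal basis of $W$ in which $B=W^TSW$ is diagonal, with entries $|\xi_1|\ge\dots\ge|\xi_n|$. Put $b=W^T\nu$ and $v=Q(B)^{1/2}b$. For the free feature, put $\xi_0=0$ and $v_0=\varepsilon_0$. Appendix B shows that

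$$h(\tau):=\frac{H_{s+i\tau}}{H_s}=\prod_{j=0}^n(1-i\tau\xi_j)^{-1/2}\exp\Big(-\frac{i\tau\xi_j}2-\frac{\tau^2v_j^2}{2(1-i\tau\xi_j)}\Big).\tag{3}$$

This is the characteristic function of $q=\sum_j\big(\xi_j(x_j^2-1)/2+v_jx_j\big)$, where the $x_j$ are independent standard Gaussians. The set $\{q=0\}$ represents the decision boundary. We write

$$\omega^2=\operatorname{Var}q,\qquad \zeta=\frac1{i\tau},\qquad R_\theta=(\theta-B)^{-1},\qquad\langle f\rangle=\frac1{2\pi}\int h f\,d\tau .$$

For a polynomial $f$ in $x=(x_1,\dots,x_n)$, Fourier inversion gives $\mathbb E[f\,\delta(q)]=\langle\mathbb E_\tau f\rangle$. Here $\mathbb E_\tau$ is the formal Gaussian expectation with mean $R_\zeta v$ and covariance $\zeta R_\zeta$. With $\nabla q=Bx+v$, define

$$g_0=\mathbb E\,\delta(q),\qquad \gamma=\mathbb E[\delta(q)\nabla q],\qquad G=\mathbb E[\delta(q)\nabla q\,x^T],\qquad\Lambda=\mathbb E[\delta(q)\nabla q\nabla q^T].$$

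Explicitly,

$$\gamma=\langle\zeta R_\zeta\rangle v,\quad G=\langle\zeta R_\zeta B+\zeta R_\zeta vv^TR_\zeta\rangle,\quad\Lambda=\langle\zeta R_\zeta B^2+\zeta^2R_\zeta vv^TR_\zeta\rangle=GB+\gamma v^T.\tag{4}$$

**Lemma 1.** *Any $n$-dimensional subspace within a sufficiently small angle $1/\mathrm{poly}$ of $W$ yields error at most $e^{O(\varepsilon)}\mathrm{OPT}$ in the original problem. Under the hypothesis of Theorem 1, $s(1-s)\ge1/\mathrm{poly}$. Moreover, $g_0\omega$ is at least a positive absolute constant, $\mathbb E[f^2\delta(q)]\ge\mathbb Ef^2/\mathrm{poly}$ for affine $f$, and $\Lambda\succeq I/\mathrm{poly}$.*

**Definition 1.** *The shifts $\theta_1,\dots,\theta_n\in\mathbb R\cup\{\infty\}$ are the reciprocals of the eigenvalues of $\Lambda^{-1}G$. The line $\mathcal L(\theta)$ is the span of $(\theta-S)^{-1}\nu$, extended by continuity to the eigenvalues of $S$ and to $\infty$.*

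**Proposition 1.**

*(a) There are a unit vector $z\perp W$, a vector $c$ and a scalar $\beta$ such that*
$$SW=WB+z\,c^TQ(B)^{1/2},\qquad\nu=Wb+\beta z,\qquad Gc+\beta\gamma=0,\qquad|c|+|\beta|\ge1/\mathrm{poly}.$$

*(b) Unit vectors on the lines $\mathcal L(\theta_j)$ form a basis of $W$ with condition number at most $\mathrm{poly}$. The map $\mathcal L$ is $\mathrm{poly}$-Lipschitz on the projective line, and the shifts are $1/\mathrm{poly}$-separated.*

*(c) Let $\sigma_-<0<\sigma_+$ be the extreme eigenvalues of the compression $S_2$ of $S$ to $(W+\mathbb Rz)^\perp$. No shift lies in $(\sigma_-,\sigma_+)$.*

It therefore suffices to find $s$ and the shifts to accuracy $1/\mathrm{poly}$.

## 3 Recovering the Shifts from a Bounded Number of Parameters

**Choosing the Scale.** Let $k_0$ be a large absolute constant. If $n<k_0+2$, we enumerate the shifts, so assume $n\ge k_0+2$.

By Proposition 1(a), the $\xi_j$ with $j\ge1$ are eigenvalues of the compression of $S$ to $z^\perp$. By interlacing, a sufficiently short interval of length $1/\mathrm{poly}$ contains at most two of them. Hence $|\xi_{k_0}|\ge1/\mathrm{poly}$. We divide $S,\nu,q$ and the variable $\theta$ by this number, adjusting $Q$ accordingly. All the algebraic relations above are preserved, and now $|\xi_{k_0}|=1$. Put

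$$A=\sum_{j=0}^n\frac{\xi_j^2+v_j^2}{1+\xi_j^2},\qquad\kappa=\frac{|\xi_2|}{\omega}\le1,\qquad L=\frac A{\kappa^2}\ge\frac{k_0}2,\qquad[\theta]=\frac{1+|\theta|^2}{|\operatorname{Im}\theta|}.$$

We write $X\lesssim X'$ if $X\le(L[\theta][\zeta])^CX'$, keeping only the brackets of variables that occur. Exponents denoted by $C$ are absolute. We later fix integers $m,N_1,N_2$, and finally $k_0$. Multiplicative constants in $\lesssim$ may depend on the first three, and they are absorbed into $L$. Counts written $O(1)$ may also depend on $k_0$.

**The Equation for the Shifts.** Define

$$e(\theta)=\beta+c^TR_\theta v,\qquad M(\theta)=v^TR_\theta v-\operatorname{Re}v^TR_iv,\qquad J(\theta)=c^TR_\theta c .$$

The function $Q(\theta)b^TR_\theta b-M(\theta)$ is a linear polynomial $\alpha_1\theta+\alpha_0$. Therefore

$$M_S(\theta)=Q(\theta)\,\nu^T(\theta-S)^{-1}\nu-\alpha_1\theta-\alpha_0$$

depends on $W$ only through $s$, the scale, $\alpha_0$ and $\alpha_1$. On $\mathcal S=\{|\theta|\le2,\ |\arg(\pm\theta)|\le\pi/8\}$, define

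$$g=\Big\langle\frac\zeta{\zeta-\theta}\Big\rangle,\quad k=\Big\langle\frac{\zeta e}{\zeta-\theta}\Big\rangle,\quad l=\Big\langle\frac{\zeta e\,(M+\zeta)}{\zeta-\theta}-\beta\zeta\Big\rangle,\quad Y=\Big\langle\frac{\zeta(e^2+\zeta J)}{\zeta-\theta}\Big\rangle .$$

Inside the brackets, $e,M,J$ are evaluated at $\zeta$. Finally, put

$$\Omega=kM_S-l,\qquad U_1=-\theta g/\Omega,\qquad U_2=M_SU_1 .$$

We write $\chi_X$ for the characteristic polynomial of a matrix $X$.

**Lemma 2.** *The zeros of the polynomial $\chi_Be$ are the finite shifts. The rational functions $1/e$ and $M/e$ are bounded by $\mathrm{poly}\cdot(1+|\theta|)^2/\min(1,\operatorname{dist}(\theta,\text{shifts}))$. There is a function $N=\sum_in_i/(a_i-\theta)$, with $n_i\ge0$ and $a_i\in[\sigma_-,\sigma_+]\cup\{\xi_\pm\}$, such that $Z=N-Y/(\theta g)$ satisfies*

$$\chi_S\Omega=-\theta gZ\cdot Q\chi_{S_2}\cdot\chi_Be,\qquad U_1=\frac1e+\frac k{\theta gZ},\qquad U_2=\frac Me+\frac l{\theta gZ}.\tag{5}$$

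**Two Estimates on the Decision Boundary.** The first estimate says that every derivative gains a power of $L$. The second says that degeneracy of the boundary costs only a fixed power. Let $\varphi=\exp\big(-(v_1^2/\xi_1^2+v_2^2/\xi_2^2)/2\big)$.

**Lemma 3.** *Let $1\le j\le j'$ be integers, and let $k_0$ be large in terms of $j'$.*

*(a) If $f$ is analytic with $|f|\le|\tau|^j+|\tau|^{j'}$ on $|\arg(\pm\tau)|<\pi/8$, then $|\langle f\rangle|\le C_{j'}L^{-j/4}g_0$.*

*(b) If the same bound holds for real $\tau$, then $|\langle f\rangle|\le C_{j'}L^C\big(\varphi+\omega^{-\min(j,2)}\big)/\omega$.*

**Lemma 4.** *Let $f(x)=f_0+w^Tx$ be real, and let $F=\mathbb E[f^2\delta(q)]$. For non-real $\zeta$,*

$$g_0\big(|f_0+w^TR_\zeta v|^2+|w^TR_\zeta w|\big)\lesssim F,\qquad(\varphi+\omega^{-2})\,\mathbb Ef^2\lesssim\omega F .$$

Together, these give a contour that surrounds almost all the shifts and on which $\Omega$ is not small. Let $e_0=|e(i)|$.

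**Proposition 2.** *On $\mathcal S$ we have $|g-g_0|\le g_0/2$. For non-real $\zeta$ we have $|e(\zeta)|\lesssim e_0$ and $|M(\zeta)|\lesssim1$.*

*Moreover, there are an absolute integer $m$, a union $\mathcal D\subset\mathcal S$ of at most two closed rhombi, and a monic polynomial $p_0$ of degree at most $2m+5$ with roots in $\mathcal S$ and $p_0(0)=0$, such that:*

*(a) All but $O(1)$ shifts lie in $\mathcal D$. In $\mathcal D$, the function $Z$ is analytic with at most $2m$ zeros, and $\theta gQ\chi_{S_2}$ has no zeros.*

*(b) On $\partial\mathcal D$, $\;|U_1|+|U_2|\le L^C|p_0|^{-C}/e_0$.*

*(c) The contour $\partial\mathcal D$ stays $1/\mathrm{poly}$ away from $0$, the shifts and the spectrum of $S$, and $|U_1|+|U_2|\le\mathrm{poly}$ on it. On $\mathcal D$, $\;|U_1|+|U_2|\le\mathrm{poly}/\Delta^m$, where $\Delta$ is the distance to the nearest shift or root of $p_0$.*

**The Iteration.** Let $p=p_0^{N_2}$. Since $(1-p(\theta)/p(\zeta))/(\zeta-\theta)$ is a polynomial in $\theta$,

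$$(g,k,l)=(g^0,k^0,l^0)+p\,\psi^*,\qquad\psi^*(\theta)=\Big\langle\frac{\zeta\,\big(1,\ e,\ e(M+\zeta)\big)}{p(\zeta)(\zeta-\theta)}\Big\rangle,\tag{6}$$

where $g^0,k^0,l^0$ are polynomials of bounded degree.

Conversely, $(g,k,l)$ determines $(e,M,h)$ up to boundedly many numbers. Let $\Omega^0=k^0M_S-l^0$ and $U_3=\log(\Omega/\Omega^0)$. Let $\Pi^0$ be the monic polynomial whose roots are the zeros of $\chi_S\Omega^0$ in $\mathcal D$. Define

$$\mathcal CU(\zeta)=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{\varpi(\zeta)\,U(\theta)}{\varpi(\theta)(\zeta-\theta)}\,d\theta,\qquad\varpi(\zeta)=\Big(\frac{\zeta}{(\zeta-3)^2}\Big)^{N_1}.$$

Appendix G shows that there are rational functions $\rho_1,\dots,\rho_4$ of bounded degree, and a constant $\alpha_2$, with

$$\frac1e=\rho_1+\mathcal CU_1,\qquad\frac Me=\rho_2+\mathcal CU_2,\qquad\chi_Be=\rho_4\Pi^0\exp(\rho_3+\mathcal CU_3),$$
$$h^2=\frac{\zeta^n}{\chi_B}\exp\big(i\tau(M+\alpha_2)-v_0^2\tau^2\big).\tag{7}$$

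The *parameter vector* consists of $n$, $s$, the scale, the $\alpha_i$, the vertices of $\mathcal D$, the roots of $p_0$, and the coefficients of $g^0,k^0,l^0,\rho_1,\dots,\rho_4$. Its length is bounded by an absolute constant.

With this vector fixed, define a map $T$ on continuous functions $\psi:\mathcal D\to\mathbb C^3$. Put $\psi$ in place of $\psi^*$ in the first part of Eq. (6). Compute $(e,M,h)$ from Eq. (7), using the continuous square root that is near $1$ for small $\tau$. Return the bracket in Eq. (6). We use the norm

$$\|\psi\|=\sup_{\mathcal D}\big(|\psi_1|+|\psi_2|/e_0+|\psi_3|/e_0\big)/g_0 .$$

**Theorem 2.** *For suitable absolute constants $N_1,N_2,k_0$, there is $\delta_0=L^{-O(1)}$ with $\|\psi^*\|\le\delta_0$ such that*
$$\|T\psi-\psi^*\|\le\tfrac12\|\psi-\psi^*\|\qquad\text{whenever }\|\psi-\psi^*\|\le\delta_0 .$$

> **Algorithm 1**
>
> **Input:** $\mu,\Sigma$, the priors, $r,\varepsilon$. **Output:** a subspace of dimension at most $r$.
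>
> Regularize the instance. For each parameter vector on a grid of mesh $1/\mathrm{poly}$:
> 1. Set $\psi=0$, and repeat $\psi\leftarrow T\psi$ for $O(\log(dK/\varepsilon))$ rounds.
> 2. List the approximate real zeros of $\Omega$ in $\mathcal D$. The list is empty if $\mathcal D$ is empty.
> 3. In all possible ways, delete $O(1)$ entries and insert $O(1)$ grid points of the projective line.
> 4. For each resulting list of at most $r$ shifts, form $\sum_j\mathcal L(\theta_j)$ and bound its error using Eq. (2).
>
> Return the candidate with the smallest bound, projected to the original coordinates.

**Complexity Analysis.** The grid has polynomial size because its dimension is bounded. Each round consists of one-dimensional integrals, which are computed with polynomially many nodes. Appendix H gives the details and proves Theorem 1 and Corollary 1.

## 4 Conclusion

The Bayes-optimal linear reduction of two equally likely Gaussian classes can be approximated in fully polynomial time, for every number of features. This is a complexity result: the exponent is large, and we make no claim of practical speed. Two cases remain open. The first is unequal priors when the optimum is within a fixed factor of the constant classifier. The second is a relative guarantee in time polynomial in $\log K$.

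## References

[1] T. Kadota and L. Shepp. On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Trans. Inform. Theory*, 1967.

[2] A. Dwivedi, S. Wang and A. Tajer. Discriminant analysis under f-divergence measures. *Entropy*, 2022.

[3] T. Anderson and R. Bahadur. Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.*, 1962.

[4] L. Guseman, B. Peters and H. Walker. On minimizing the probability of misclassification for linear feature selection. *Ann. Statist.*, 1975.

[5] K. Fukunaga. *Introduction to Statistical Pattern Recognition*, 2nd ed., 1990.

[6] M. Loog and R. Duin. Linear dimensionality reduction via a heteroscedastic extension of LDA: the Chernoff criterion. *IEEE TPAMI*, 2004.

[7] L. Rueda and M. Herrera. Linear dimensionality reduction by maximizing the Chernoff distance in the transformed space. *Pattern Recognition*, 2008.

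[8] D. Herrera-Esposito and J. Burge. Supervised quadratic feature analysis. arXiv:2502.00168.

[9] T. Lartigue and S. Mukherjee. On unsupervised projections and second order signals. arXiv:2204.05139.

[10] B. Chen and J. Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827.

[11] A. Ruhe. Rational Krylov sequence methods for eigenvalue computation. *Linear Algebra Appl.*, 1984.

[12] S. Gugercin, A. Antoulas and C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM J. Matrix Anal. Appl.*, 2008.

[13] C. Lee and D. Landgrebe. Feature extraction based on decision boundaries. *IEEE TPAMI*, 1993.

[14] C. Wu, J. Miller, Y. Chang, M. Sznaier and J. Dy. Solving interpretable kernel dimension reduction. *NeurIPS*, 2019.

[15] C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, 1967.

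[16] R. O'Donnell. *Analysis of Boolean Functions*, 2014.

[17] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.

[18] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

## Appendix A. Proof for Lemma 1

Throughout the appendices, $c'$ denotes a positive absolute constant that may change between occurrences. We use three published facts. In the first two, $P$ is a polynomial of degree at most two in standard Gaussians.

- Hypercontractivity [16]: $\mathbb EP^4\le81(\mathbb EP^2)^2$.
- Anti-concentration [18]: $\Pr(|P|\le\eta\|P\|_2)\le C\sqrt\eta$.
- Isoperimetry [17]: a set whose Gaussian measure is bounded away from $0$ and $1$ has Gaussian surface measure bounded away from $0$.

**Density near the mean.** Let $P$ be centered, with standard deviation $\sigma$, and suppose it contains an independent nonzero linear term. By hypercontractivity, $\Pr(P>u)$ and $\Pr(P<u)$ are at least $c'$ for $|u|\le c'\sigma$. Isoperimetry gives $\mathbb E[\delta(P-u)|\nabla P|]\ge c'$. Integration by parts gives

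$$\mathbb E[\delta(P-u)|\nabla P|^2]=\mathbb E[1_{P>u}(x\cdot\nabla P-\Delta P)]\le2\sigma .$$

By Cauchy–Schwarz,

$$\mathbb E\,\delta(P-u)\ge c'/\sigma\qquad\text{for }|u|\le c'\sigma.\tag{8}$$

**Regularization.** On Gaussian pairs whose means, covariances and inverse covariances are bounded by poly, $\log\mathrm{err}$ is poly-Lipschitz. Indeed,

$$|d\,\mathrm{err}|\le\int\min(\pi_0p_0,\pi_1p_1)\,(|d\log p_0|+|d\log p_1|).$$

The probability density $\min(\pi_0p_0,\pi_1p_1)/\mathrm{err}$ is at most $p_0/\mathrm{err}$. Its second moment is therefore at most $\mathrm{poly}\cdot(1+\log(1/\mathrm{err}))$. Finally, $\mathrm{err}\ge H_{1/2}^2\ge e^{-\mathrm{poly}}$ by Cauchy–Schwarz.

Hence the perturbation, the free feature and a small change of subspace each alter $\log\mathrm{err}$ by at most $\varepsilon$. The penalty costs at most $\varepsilon$. Features that use the appended coordinates are noisy versions of their projections, so projecting loses nothing.

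**The tilt.** On $[0,1]$ we have $\varepsilon_0^2\le(\log H_t)''\le\mathrm{poly}$. For equal priors $H_0=H_1$, which keeps the minimizer $1/\mathrm{poly}$ away from both ends.

For unequal priors, suppose $1-s$ is smaller than a suitable $1/\mathrm{poly}$. Then $(\log H)'(1)\le c'\varepsilon_0$. This derivative is the mean of $\log(\pi_1p_1/\pi_0p_0)$ under class $1$, and that quadratic has standard deviation at least $\varepsilon_0$. So class $1$ is misclassified with probability at least $c'$, which contradicts the hypothesis for small $c_0$. The other end is symmetric.

**The boundary measure.** Eq. (8) gives $g_0\ge c'/\omega$. After integrating out $x_0$, the weight $\delta(q)$ is at most $1/\varepsilon_0$. By anti-concentration, the set $\{|f|\le\|f\|_2/\mathrm{poly}\}$ carries at most half of $g_0$. This proves the bound for affine $f$.

Suppose $|By|+|b^Ty|$ were smaller than a suitable $1/\mathrm{poly}$ for a unit vector $y$. Removing the direction $y$ would change $\log\mathrm{err}^\circ$ by less than $\varepsilon/r$, contradicting the choice of $W$. So $B^2+bb^T\succeq I/\mathrm{poly}$, and hence $B^2+vv^T\succeq I/\mathrm{poly}$. Taking $f=y^T\nabla q$ gives $\Lambda\succeq I/\mathrm{poly}$. ∎

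## Appendix B. Proof for Proposition 1

Apart from the priors and the free feature, a Gaussian integral gives

$$-2\log H_t=t(1-t)\,b^T(I-i\tau B)^{-1}b+\log\det(I-i\tau B)-t\log\det(I-(1-s)B)-(1-t)\log\det(I+sB).$$

The function $t(1-t)/(1-i\tau\xi)$ equals $\tau^2Q(\xi)/(1-i\tau\xi)$ plus an affine function of $\tau$. The derivative of $\log H$ vanishes at $s$, so Eq. (3) follows.

Differentiating in $(B,b)$ gives

$$-\frac{d\log H_t}{t(1-t)}=\zeta\,b^TR_\zeta\,db+\tfrac12\operatorname{tr}\big[(\zeta R_\zeta bb^TR_\zeta+\zeta R_\zeta BQ(B)^{-1})\,dB\big].$$

By Eq. (2), $d\,\mathrm{err}^\circ$ is a negative multiple of $\bar\gamma^Tdb+\frac12\operatorname{tr}(\bar G\,dB)$. Here $\bar\gamma=Q(B)^{-1/2}\gamma$ and $\bar G=Q(B)^{-1/2}GQ(B)^{-1/2}$.

**(a)** Let $W_\perp$ be an orthonormal basis of the complement. The first-order condition is

$$(W_\perp^TSW)\,\bar G+(W_\perp^T\nu)\,\bar\gamma^T=0 .$$

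Since $\Lambda=GB+\gamma v^T$ is invertible, $[\bar G,\bar\gamma]$ has rank $n$. All rows of $[W_\perp^TSW,\ W_\perp^T\nu]$ lie in its one-dimensional kernel. This gives $z,c,\beta$ and the three identities.

If $|c|+|\beta|$ were smaller than a suitable $1/\mathrm{poly}$, the projector onto $W$ would nearly commute with $S$. Then $W$ would be close to a proper coordinate subspace that nearly contains $\nu$. The regularization excludes this.

**(b)** Take a $\Lambda$-orthonormal basis with $Gy_j=\Lambda y_j/\theta_j$, and put $w_j=WQ(B)^{-1/2}\Lambda y_j$. By Lemma 1 this basis is poly-conditioned. Using $BG=\Lambda-v\gamma^T$ and $c^TG=-\beta\gamma^T$, we get

$$(S/\theta_j-I)\,w_j=-(\gamma^Ty_j)\,\nu .$$

Hence $w_j\in\mathcal L(\theta_j)$. When $\theta_j$ is an eigenvalue of $S$, this uses that every $\nu_i$ is nonzero.

Near an eigenvalue $\lambda_i$, the line is spanned by $(\theta-\lambda_i)(\theta-S)^{-1}\nu$. Near $\infty$, it is spanned by $\theta(\theta-S)^{-1}\nu$. These vectors have norm at least $1/\mathrm{poly}$ and derivatives at most poly, in the local coordinate and in $s$. This proves the Lipschitz bound. Separation then follows from the conditioning of the basis.

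**(c)** Interlacing gives $\sigma_-<0<\sigma_+$. For a unit vector $u\perp W,z$, consider the curve $(W+\eta uy^T)(I+\eta^2yy^T)^{-1/2}$. Since $u^TSW=0$ and $u^T\nu=0$, up to $O(\eta^4)$,

$$\delta B=\eta^2\big[(u^TSu)yy^T-\tfrac12(yy^TB+Byy^T)\big],\qquad\delta b=-\tfrac12\eta^2yy^Tb .$$

Optimality gives $\Lambda-(u^TSu)G\succeq0$. Thus $1-\sigma_\pm/\theta_j\ge0$ for every $j$. ∎

## Appendix C. Proof for Lemma 2

Proposition 1(a) and Eq. (4) give

$$\begin{pmatrix}\theta-B&-v\\c^T&\beta\end{pmatrix}\begin{pmatrix}G&c\\\gamma^T&\beta\end{pmatrix}=\begin{pmatrix}\theta G-\Lambda&(\theta-B)c-\beta v\\0&|c|^2+\beta^2\end{pmatrix}.$$

The first matrix has determinant $\chi_Be$, and the last column of its inverse is $(R_\theta v,1)/e$. Also $(\theta G-\Lambda)^{-1}=\sum_jy_jy_j^T/(\theta/\theta_j-1)$. This proves the first two claims.

Let $u_\zeta=R_\zeta(Bc+e(\zeta)v)$. The condition $Gc+\beta\gamma=0$ says that $\langle\zeta u_\zeta\rangle=0$. The resolvent identity gives

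$$e(\zeta)M(\theta)+\theta e(\theta)=e(\zeta)(M(\zeta)+\zeta)+(\zeta-\theta)(v^TR_\theta u_\zeta-\beta),$$
$$\theta J(\theta)+e(\zeta)e(\theta)=\zeta J(\zeta)+e(\zeta)^2+(\zeta-\theta)\,c^TR_\theta u_\zeta .$$

Multiplying by $\zeta/(\zeta-\theta)$ and applying $\langle\cdot\rangle$ yields

$$l=kM+\theta ge,\qquad Y=\theta gJ+ke.\tag{9}$$

Let $u$ be the component of $Sz$ orthogonal to $W$ and $z$. The Schur complement of $\theta-S$ on $z$ is

$$D(\theta)=\theta-z^TSz-u^T(\theta-S_2)^{-1}u-c^TQ(B)R_\theta c .$$

Thus $\chi_S=\chi_B\chi_{S_2}D$ and $M_S=M+Qe^2/D$.

Put $N=D/Q+J$. Its poles at the eigenvalues of $B$ cancel, and it vanishes at infinity. Its residues on the spectrum of $S_2$ are non-positive. So are its residues at $\xi_\pm$, because $\pm D(\xi_\pm)>0$ and $\pm Q'(\xi_\pm)<0$. Hence $N$ has the stated form.

Finally, $M_S=M+e^2/(N-J)$ and Eq. (9) give

$$\Omega=-\theta g\,eZ/(N-J),\qquad N-J=Z+ke/(\theta g).$$

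Eq. (5) follows by substitution. ∎

## Appendix D. Proof for Lemma 3

**(a)** Let $V(\tau)=\sum_i\tau^2(\xi_i^2+v_i^2)/(1+\tau^2\xi_i^2)$. Termwise comparison gives

$$A\tau^2\le V(1+\tau^2),\qquad\omega^2\tau^2\le V(1+\tau^2\xi_1^2),\qquad\sum_{i\ne1}\tau^2(\xi_i^2+v_i^2)\le V(1+\tau^2\xi_2^2).\tag{10}$$

Since $\log(1+u)\ge u/(1+u)$ and $|\xi_i|\ge1$ for $1\le i\le k_0$,

$$|h|\le C(1+\tau^2\xi_1^2)^{-1/4}(1+\tau^2\xi_2^2)^{-1/4}\,e^{-V/8}\,(1+\tau^2)^{-(k_0-2)/8}.\tag{11}$$

Split the integral with a smooth cutoff on $1/\omega\le|\tau|\le2/\omega$. The inner part is $O(\omega^{-j-1})$. This is $O(L^{-j/4}/\omega)$, because $L\le2\omega^4$.

On the outer range, put $\eta(\tau)=(1+|\tau\xi_2|)/(|\tau|\omega)\le2$. We claim that the outer part is at most

$$C_{j'}\int_{|\tau|\ge1/\omega}(|\tau|^j+|\tau|^{j'})\,|h|\,(1+V)^j\eta^j\,d\tau.\tag{12}$$

If $\xi_1^2+v_1^2\le\omega^2/2$, the last inequality in Eq. (10) gives $(1+V)\eta\ge c'$, and the claim is immediate.

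Otherwise, let $h_i$ be the $i$-th factor in Eq. (3). Its logarithmic derivative is

$$u_i=-\frac{\tau}{2(1-\mathrm i\tau\xi_i)}\Big[\xi_i^2+v_i^2\Big(1+\frac1{1-\mathrm i\tau\xi_i}\Big)\Big],\qquad \mathrm i=\sqrt{-1}.$$

So $|u_i|$ is comparable to $|\tau|(\xi_i^2+v_i^2)(1+\tau^2\xi_i^2)^{-1/2}$, and $|\tau^au_i^{(a)}|\le C_a|u_i|$. On the outer range,

$$|u_1|\ge c'\omega,\qquad\sum_{i\ne1}|\tau u_i|\le CV(1+|\tau\xi_2|).$$

Write $h_1=h_1'/u_1$ and integrate by parts $j$ times, bounding the derivatives of $f$ by Cauchy's estimate. Each step gains a factor $O((1+V)\eta)$. This proves Eq. (12).

By Eqs. (10) and (11),

$$|h|\,\eta^{1/2}\le CV^{1/4}e^{-V/8}(1+\tau^2)^{-(k_0-2)/8}/(|\tau|\omega).$$

Also $\eta\le\kappa(1+|\tau|)/|\tau|$. For large $k_0$, the two decaying factors absorb the required powers of $1+V$ and $1+|\tau|$. By Eq. (10), they also absorb $(1+\sqrt A|\tau|)^j$. So Eq. (12) is at most

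$$\frac{C_{j'}\kappa^{j/2}}\omega\int|\tau|^{j/2-1}(1+\sqrt A|\tau|)^{-j}\,d\tau\le\frac{C_{j'}L^{-j/4}}{\omega}.$$

Lemma 1 converts $1/\omega$ into $g_0$.

**(b)** The range $|\tau\xi_2|\le1/\kappa$ lies in $|\tau|\le L/\omega$. It contributes $O((L/\omega)^{\min(j,2)+1})$.

On the remaining range, use $v_1^2/\xi_1^2+v_2^2/\xi_2^2\le\kappa^{-2}$ to get

$$|h|\le C\varphi\,|\tau\xi_2|^{-1}(1+\tau^2)^{-(k_0-2)/4}.$$

Integrating finishes the proof. ∎

## Appendix E. Proof for Lemma 4

Temporarily divide $q$ by $\omega$, and put $\eta=1/\omega$. Then $|\xi_2|=\kappa\ge1/L$, $|\xi_1|\le\sqrt2$, $|v|\le1$ and $|\xi_3|\ge\eta$.

Let $y_i=x_i+v_i/\xi_i$ for $i=1,2$, and let $x'$ collect the other coordinates. Write

$$q=\tfrac12(\xi_1y_1^2+\xi_2y_2^2)-\rho(x'),\qquad f=\bar f(x')+a^Ty,\qquad\bar a=a_1^2/\xi_1+a_2^2/\xi_2 .$$

Here $\rho=\sum_{i=1}^2(\xi_i+v_i^2/\xi_i)/2-q'$, where $q'$ is the centered part of $q$ that depends on $x'$. Its standard deviation $\omega'$ lies in $[\eta/\sqrt2,1]$. For fixed $x'$, the boundary is a conic in the $y$-plane. We bound its contribution in two places.

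**An arc near the origin.** By Eq. (8) for $q'$ and anti-concentration for $\bar f$, there is an event $\mathcal E$ of probability at least $c'\kappa$ on which

$$|q'|\le\kappa/2,\qquad|\rho|\ge c'\min(\kappa,\omega')\gtrsim\eta,\qquad\bar f^2\gtrsim\mathbb E\bar f^2 .$$

On $[-2,2]$, the function $\xi(x^2-1)/2+vx$ takes every value in $[-|\xi|/2,|\xi|/2]$. So on $\mathcal E$ the conic meets the square $|x_1|,|x_2|\le2$.

From a point in that square, follow the flow $\dot y=(\xi_2y_2,-\xi_1y_1)$ for unit time. The flow stays on the conic and does not overlap itself, and $(x_1,x_2)$ remains bounded. Its speed is the norm of the planar gradient of $q$. So the boundary measure along it is time multiplied by the Gaussian density.

Along the flow, $\dddot f=-\xi_1\xi_2\dot f$. The arc therefore contributes at least $c'I$, where $I=f^2+\dot f^2+\ddot f^2$ at the starting point. Directly,

$$\ddot f=-\xi_1\xi_2\,a^Ty,\qquad\bar f=f-a^Ty,\qquad\dot f^2+\xi_1\xi_2(a^Ty)^2=2\rho\,\xi_1\xi_2\,\bar a .$$

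The linear map $a\mapsto(\dot f,a^Ty)$ has determinant $2\rho$ and entries $O(1/\kappa)$. Consequently,

$$I\gtrsim\bar f^2+\rho^2|a|^2+|\rho\bar a|.\tag{13}$$

If $\xi_1\xi_2>0$, then $|\rho|\ge\kappa/2$ on $\mathcal E$, and every conic has mass $O(1/\kappa)$. Eq. (14) below follows in this case.

**The center of a hyperbola.** Suppose $\xi_1\xi_2<0$, and consider the box $|\xi_i|y_i^2\le\kappa^3$ for $i=1,2$. Outside the box, the planar gradient is at least $\kappa^2$. A conic has bounded Gaussian length, so the mass outside the box is $O(\kappa^{-2})$.

Inside the box, the Gaussian density is comparable to $\varphi$. The unweighted mass of the conic there is

$$|\xi_1\xi_2|^{-1/2}\big(2\log_+(\kappa^3/|\rho|)+O(1)\big).$$

Averaging over the reflections $y_i\mapsto-y_i$ replaces $f^2$ by $\bar f^2+a_1^2y_1^2+a_2^2y_2^2$.

If $|\rho|\le\kappa^3/8$, the part of the conic in the box with both $|\xi_i|y_i^2\ge\kappa^3/4$ contributes $\gtrsim\varphi|a|^2$. If $|\rho|>\kappa^3/8$, Eq. (13) gives $\gtrsim|a|^2$ on $\mathcal E$. Hence $F\gtrsim\varphi|a|^2$.

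Let $\lambda=\log_+(\kappa^3/\|\rho\|_2)$. Anti-concentration gives $\mathbb E\log_+(\|\rho\|_2/|\rho|)\le C$, so $g_0\lesssim1+\varphi\lambda$. With probability at least $1/2$, both $|\rho|\le2\|\rho\|_2$ and $\bar f^2\ge c'\mathbb E\bar f^2$. The box then gives $F\gtrsim\varphi(\lambda-C)\mathbb E\bar f^2$. Together with Eq. (13), this shows $F\gtrsim g_0\mathbb E\bar f^2$.

**Conclusion.** Restoring the units of Section 3, we have proved in both cases that

$$\omega F\gtrsim\mathbb E\bar f^2+(\varphi+\omega^{-2})|a|^2+|\bar a|,\qquad F\gtrsim g_0\mathbb E\bar f^2,\qquad g_0\omega\lesssim1+\varphi\omega.\tag{14}$$

The first inequality gives the second claim of the lemma. Since $|\bar a|\lesssim|a|^2/\omega$, the three together give

$$g_0\big(\mathbb E\bar f^2+|a|^2/\omega^2+|\bar a|\big)\lesssim F .$$

For real $\xi$ we have $|\zeta-\xi|^{-1}\le2[\zeta](1+\xi^2)^{-1/2}$, and so $|R_\zeta v|\lesssim1$. The term $a^Ty$ contributes

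$$\zeta\sum_{i=1}^2\frac{a_iv_i}{\xi_i(\zeta-\xi_i)}\ \text{ to }\ f_0+w^TR_\zeta v,\qquad-\bar a+\zeta\sum_{i=1}^2\frac{a_i^2}{\xi_i(\zeta-\xi_i)}\ \text{ to }\ w^TR_\zeta w .$$

These are $\lesssim|a|/\omega$ and $\lesssim|\bar a|+|a|^2/\omega^2$. The contributions of $\bar f$ are $\lesssim\|\bar f\|_2$ and $\lesssim\|\bar f\|_2^2$. The first claim follows. ∎

## Appendix F. Proof for Proposition 2

Let $Y_0=Y(0)=\mathbb E[(\beta+c^Tx)^2\delta(q)]$. It is at least $1/\mathrm{poly}$ by Lemma 1 and Proposition 1(a).

**Bounds on $M$ and $e$.** We have $M(\theta)-M(i)=(i-\theta)v^TR_\theta R_iv$ and $|M(i)|\le A$. Hence $|M|\lesssim1$.

For non-real $\theta$, put $y=R_\theta c$. Then $(\theta G-\Lambda)y=-e(\theta)\gamma$. Multiply by $y^*/\theta$ and take imaginary parts. Since $|y^*\gamma|^2\le g_0\,y^*\Lambda y$, we obtain

$$y^*\Lambda y\le g_0|e(\theta)|^2\,|\theta|^2/|\operatorname{Im}\theta|^2 .$$

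Apply Lemma 4 to the real and imaginary parts of $y^T\nabla q$. For this function, $f_0+w^TR_\zeta v=\zeta(e(\theta)-e(\zeta))/(\zeta-\theta)$. Hence $|e(\zeta)|\lesssim|e(\theta)|$ for all non-real $\zeta$ and $\theta$. Applying Lemma 4 also to $\beta+c^Tx$, we conclude that

$$e_0\lesssim|e(\theta)|\lesssim e_0,\qquad|e(\zeta)|^2+|J(\zeta)|\lesssim Y_0/g_0.\tag{15}$$

**Derivatives on $\mathcal S$.** The $j$-th derivative in $\theta$ of $\zeta/(\zeta-\theta)$ is $O_j(|\tau|^j)$. Lemma 3(a) gives $|g^{(j)}|\le C_jL^{-j/4}g_0$ for $j\ge1$. Hence $|g-g_0|\le g_0/2$.

For real $\tau$, both $|e|^2$ and $|\zeta J|$ are at most $CA(1+\tau^2)(\beta^2+|c|^2)$. Lemma 3(b) and the second claim of Lemma 4 give

$$|k'|\le L^C\sqrt{g_0Y_0},\qquad|Y^{(j)}|\le C_jL^CY_0\quad(j\ge2).$$

By Cauchy–Schwarz, $k(0)^2\le g_0Y_0$. So $|k|\le L^C\sqrt{g_0Y_0}$.

For real $\theta$, we have $Y(\theta)=\mathbb E[(\beta+c^Tx)^2\delta(q+\theta E)]\ge0$, where $E$ is an independent standard exponential variable. Taylor's formula at $\theta=\pm1$ then gives $|Y'(0)|\le L^CY_0$.

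For $j$ above an absolute constant, Eq. (15) and Lemma 3(a) give $|Y^{(j)}|\le C_jL^{C-j/4}Y_0$. After enlarging $C$, the preceding bounds give the same estimate for the smaller $j$. By Leibniz's rule,

$$|(Y/g)^{(j)}|\le C_jL^{C-j/4}\,Y_0/g_0.\tag{16}$$

**Counting shifts.** Fix a large odd integer $m$, and let $0<\theta\le2$. Let $y\neq0$ be supported on the coordinates with $\xi_j\in(0,\theta)$ and be orthogonal to $v,Bv,\dots,B^{m-1}v$. By Eq. (4),

$$y^T(\theta G-\Lambda)y=y^Tg(B)B(\theta-B)y-\big\langle\zeta(\zeta-\theta)(y^TR_\zeta v)^2\big\rangle .$$

With $P(\xi)=\xi^{m-1}(\theta-\xi)$, orthogonality gives $y^TR_\zeta v=y^TP(B)R_\zeta v/P(\zeta)$. By Lemma 3(a), the bracket is at most $C_mL^{C-m/2}g_0|B(\theta-B)y|^2$ in modulus. For large $m$ and $k_0$, the first term dominates, so the form is positive.

The positive index of $\theta G-\Lambda$ is the number of shifts in $(0,\theta)$. That number is therefore at least $\#\{j:0<\xi_j<\theta\}-m$. The negative side is symmetric.

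Take $\theta=b_+=\min(2,\xi_+)$ and $\theta=b_-=\max(-2,\xi_-)$. All but $O(1)$ of the $\xi_j$ lie in $(b_-,0)\cup(0,b_+)$. By Proposition 1(c), all but $O(1)$ shifts lie in $[b_-,\sigma_-]\cup[\sigma_+,b_+]$.

**A lower bound on $Z$.** Shorten each of these two intervals by $1/\mathrm{poly}$ at both ends, and discard it if it is empty or shorter than $1/\mathrm{poly}$. By separation, only $O(1)$ shifts are lost. Make each remaining interval the diagonal of a rhombus with half-angle $1/(m+1)$.

Take nodes $t_0,\dots,t_m$ in one rhombus. The divided difference of $1/(a-\theta)$ is $1/\prod_j(a-t_j)$. If $a$ is $0$ or a pole of $N$, its argument lies in $[-1,1]$, because $m+1$ is even. Now write

$$Z=N+\frac{Y_0/g_0}{0-\theta}-\frac{Y/g-Y_0/g_0}{\theta}.$$

The divided difference of the first two terms has real part at least $2^{-m-1}\cos(1)\,Y_0/g_0$. By the Hermite–Genocchi formula and Eq. (16) with $j=m+1$, the last term contributes at most half as much, for large $m$ and $k_0$. Hence

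$$|Z[t_0,\dots,t_m]|\ge2^{-m-3}\,Y_0/g_0.\tag{17}$$

In particular, $Z$ has at most $m$ zeros in the rhombus, counted with multiplicity.

For $\eta>0$, choose $t_1,\dots,t_m$ in the rhombus to maximize $\prod_{i<j}|t_i-t_j|\big/\prod_i(|Z(t_i)|+\eta)$. Put $P(\theta)=\prod_i(\theta-t_i)$. By maximality, each of the $m+1$ terms in Lagrange's formula for $Z[\theta,t_1,\dots,t_m]$ is at most $(|Z(\theta)|+\eta)/|P(\theta)|$. Let $\eta\to0$ along a convergent subsequence of nodes. Eq. (17) yields a monic $P$ of degree $m$, with roots in the rhombus, such that

$$|Z|\ge\frac{2^{-m-3}}{m+1}\,\frac{Y_0}{g_0}\,|P|\quad\text{on the rhombus}.\tag{18}$$

**The contour.** Shrink each rhombus by $1/\mathrm{poly}$ so that its boundary stays $1/\mathrm{poly}$ away from the shifts, the spectrum of $S$ and the roots of $P$. This is possible because there are only polynomially many such points. Let $\mathcal D$ be the union. Let $p_0$ be the product of $\theta$, the polynomials $P$, and the linear factors that vanish at the real vertices.

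Part (a) is now proved. On $\partial\mathcal D$, both $[\theta]$ and $1/|P|$ are $O_m(1/|p_0|)$. Insert Eqs. (15) and (18), the bound on $k$, and $l=kM+\theta ge$ into Eq. (5). Up to powers of $L/|p_0|$, every term is bounded by one of

$$1/e_0,\qquad\sqrt{g_0/Y_0},\qquad e_0g_0/Y_0 .$$

Each is $\lesssim1/e_0$ by Eq. (15), which proves (b). Part (c) follows from Eqs. (5) and (18), Lemma 2, and $|k|+|l|\le\mathrm{poly}$. ∎

## Appendix G. Proof for Theorem 2

On the sector of Lemma 3, $[\zeta]$ is comparable to $|\tau|+1/|\tau|$. There, $|\zeta/(\zeta-\theta)|=O(1)$ and $1/|p(\zeta)|=O(|\tau|^{\deg p})$. Proposition 2 and Lemma 3(a) give

$$\|\psi^*\|\le L^{C-N_2/4}.\tag{19}$$

**Perturbing the contour data.** Let $\delta=\|\psi-\psi^*\|$, and use tildes for quantities computed from $\psi$. On $\partial\mathcal D$,

$$\Big|\frac{\tilde\Omega}\Omega-1\Big|=\frac{|(\tilde k-k)U_2-(\tilde l-l)U_1|}{|\theta g|}\le\delta L^C|p_0|^{N_2-C}.$$

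Take $\delta\le\delta_0=L^{-C_1}$, with $C_1$ a sufficiently large absolute constant. Then

$$e_0|\tilde U_1-U_1|+e_0|\tilde U_2-U_2|+|\tilde U_3-U_3|\le\delta L^C|p_0|^{N_2-C}.\tag{20}$$

For large $N_2$, Eq. (19) puts $\psi=0$ in this ball. So $\Omega/\Omega^0$ is close to $1$ on the contour, and the principal logarithm defines $U_3$.

**Derivation of Eq. (7).** Without the factors $\varpi$, the transform $\mathcal CU$ is the sum of the principal parts of $U$ in $\mathcal D$. By Eq. (5), the principal parts of $U_1$ and $U_2$ are those of $1/e$ and $M/e$, apart from at most $2m$ poles coming from $Z$. Only $O(1)$ shifts lie outside $\mathcal D$, and the growth at infinity has bounded order by Lemma 2. This gives the first two identities.

The argument principle and integration by parts show that the unweighted transform of $U_3$ is $\log(\Pi/\Pi^0)$. Here $\Pi$ is the monic polynomial whose roots are the zeros of $\chi_S\Omega$ in $\mathcal D$. By Eq. (5), $\chi_Be/\Pi$ has bounded degree. This gives the third identity.

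Inserting the factors $\varpi$ changes each transform by a rational function of degree at most $2N_1$, which we absorb into $\rho_i$. The last identity is Eq. (3), with $\alpha_2=\operatorname{Re}v^TR_iv-\operatorname{tr}B$. Hence $T\psi^*=\psi^*$.

**Contraction.** We have $|\varpi(\zeta)|=O([\zeta]^{-N_1})$ on the sector and $1/|\varpi(\theta)|=O(|p_0|^{-N_1})$ on the contour. If $N_2\ge N_1+C$, Eq. (20) gives

$$|e\,\mathcal C(\tilde U_1-U_1)|+|e\,\mathcal C(\tilde U_2-U_2)|+|\mathcal C(\tilde U_3-U_3)|\le\delta L^C[\zeta]^{C-N_1}.$$

Choose $N_1$ above the absolute exponents that occur. By Eq. (7), the functions

$$\tilde e/e-1,\qquad\tilde M-M,\qquad\tau(\tilde M-M),\qquad\tilde\chi_B/\chi_B-1$$

are analytic on the sector and bounded there by $\delta L^C$. The same then holds for $\tilde h/h-1$.

Consequently $T\psi-\psi^*=\langle f\rangle$, where the bracket uses the true $h$ and $f$ is analytic on the sector. The three components of $f$ are bounded by

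$$\delta L^C[\zeta]^C|\tau|^{\deg p}\,(1,e_0,e_0).$$

Lemma 3(a) gives $\|T\psi-\psi^*\|\le\delta L^{C-N_2/4}$. This is at most $\delta/2$ once $N_2$, and then $k_0$, are large. ∎

## Appendix H. Proof for Theorem 1 and Corollary 1

**The parameters are bounded.** The quantities $L$, $g_0^{\pm1}$ and $e_0^{\pm1}$ are at most poly. So are the coefficients of $g^0,k^0,l^0$, because $|h|\le\exp(-\tau^2/\mathrm{poly})$.

Write the denominators of $\rho_1,\rho_2,\rho_3$, and both parts of $\rho_4$, as products of factors $(\zeta-a)/(1+|a|)$. Each $a$ is real or lies in $\mathcal S$. Move the remaining constant of $\rho_4$ into $\rho_3$; its logarithm is at most poly in modulus. By Lemma 2 and Proposition 2(c), $\rho_1,\rho_2,\rho_3$ are bounded by poly on the segment $i[1,2]$. Their degrees are bounded, so their numerator coefficients are at most poly.

Thus a grid of polynomial size approximates the true parameter vector to any prescribed accuracy $1/\mathrm{poly}$.

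**Evaluating $T$.** Consider $\psi$ in the ball of Theorem 2. Restricting Eq. (6) to $1/\Theta\le|\tau|\le\Theta$ changes the result by at most $\mathrm{poly}/\Theta$. On that range and on $\partial\mathcal D$, every denominator has modulus at least $1/(\mathrm{poly}\cdot\Theta^{O(1)})$. We compute $\Pi^0$ and $\chi_B$ through their logarithms, using the argument principle for $\Pi^0$.

All integrands are therefore Lipschitz in the integration variable and in the parameters, with constant $\mathrm{poly}\cdot\Theta^{O(1)}$. Riemann sums at a sufficiently close grid point evaluate $T$ within any prescribed $\eta=1/\mathrm{poly}$. The computed iterates satisfy

$$\|\psi_{j+1}-\psi^*\|\le\tfrac12\|\psi_j-\psi^*\|+\eta .$$

They start in the ball and stay there. After logarithmically many rounds they are within $3\eta$ of $\psi^*$. Grid points at which an operation is undefined are skipped.

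**Locating the shifts.** On the real diagonals of $\mathcal D$, put $\hat\Omega=|\Omega|/\sqrt{1+M_S^2}$. This function is poly-Lipschitz, because the poles of $M_S$ are separated and have residues at least $1/\mathrm{poly}$. By Eq. (5), it vanishes at each shift in $\mathcal D$. By Proposition 2(c), it is at least $\Delta^m/\mathrm{poly}$.

Fix a target accuracy $\delta=1/\mathrm{poly}$, well below the separation of the shifts. On a sufficiently fine grid, mark the points where the computed $\hat\Omega$ is below a suitable threshold $\delta^m/\mathrm{poly}$. Each shift in $\mathcal D$ is within $\delta$ of a marked point. Each marked point is within $\delta$ of a shift or a root of $p_0$.

Keep a maximal $3\delta$-separated set of marked points. After $O(1)$ deletions and insertions, it is a $\delta$-approximation of the full list of shifts. Step 3 of Algorithm 1 tries these changes. It also covers the cases where $n<k_0+2$ or $\mathcal D$ is empty. By Proposition 1(b) and Lemma 1, some candidate has error at most $e^{O(\varepsilon)}\mathrm{OPT}$.

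**Choosing a candidate.** For each candidate, evaluate Eq. (2) at the guessed $s$ to additive accuracy $H_s/\mathrm{poly}$, and add this tolerance. The result is an upper bound on its error. For $W$ itself, before rescaling, Eq. (8) gives

$$\mathrm{err}^\circ=H_s\,\mathbb E\min(e^{-sq},e^{(1-s)q})\ge H_s/\mathrm{poly}.$$

The same bound holds for the nearby candidate, so its upper estimate is accurate to a factor $1+\varepsilon$. Dividing $\varepsilon$ by a constant proves Theorem 1. ∎

**Corollary 1.** A single feature with variance ratio $a$ and mean difference $u$ has error at most

$$\frac12\Big(\frac{2\sqrt a}{1+a}\Big)^{1/2}\exp\Big(-\frac{u^2}{4(1+a)}\Big).$$

If an eigenvalue of $\Sigma$ lies outside $[\varepsilon^4,\varepsilon^{-4}]$, its eigenvector has error at most $\varepsilon$. Otherwise, if $|\mu|>\varepsilon^{-4}$, the direction $\mu$ has error at most $\varepsilon$. In the remaining case $K\le\varepsilon^{-4}$, and Theorem 1 applies. ∎
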